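# Exact Project&Lift under Linking Constraints: a Layered Approach

Claude

*Autonomous unpublished manuscript*

**Abstract** The Approximated Projected Perspective Reformulation (AP²R) of Frangioni, Furini and Gentile attains the bound of the Perspective Relaxation without perspective functions, provided that no constraint links the binary variables. We determine how far this can be extended. We consider separable convex costs on bounded nonnegative intervals, with cost per unit bounded below, and any set of linking constraints with a known linear description of its convex hull. We construct a *layered* reformulation with linear constraints and at most $2n$ shifted copies of the original functions. It does not depend on the constraints on the continuous variables, and it is never weaker than AP²R. It attains the perspective bound at every branch-and-bound node when the linking constraints define a generalized matroid and linked variables have matching costs after normalization. For strictly convex costs we prove a converse: if any program of any size, built from univariate or real-analytic convex functions and attaining its minima, reproduces the projected perspective function, then so does the layered one. If moreover all AP²R breakpoints are interior, the matroid and matching conditions are necessary.

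**Keywords** Mixed-Integer NonLinear Problems, Semi-continuous Variables, Perspective Reformulation, Generalized Matroids, Extended Formulations

**Mathematics Subject Classification** 90C11 · 90C25 · 90C27

## 1 Introduction

In many Mixed-Integer NonLinear Programs each variable $p_i$, $i\in N=\{1,\dots,n\}$, is either switched off or ranges over an interval, and only some on/off patterns are allowed. We write such a problem as

$$\min\Big\{h(p,x)+\sum_{i\in N}\big(f_i(p_i)+c_iu_i\big)\ :\ p^i_{min}u_i\le p_i\le p^i_{max}u_i\ \ (i\in N),\ \ u\in U,\ \ (p,x)\in\mathcal O\Big\}.\tag{1}$$

Here $0\le p^i_{min}<p^i_{max}<\infty$. Each $f_i$ is closed, convex and finite inside its interval, with $f_i(0)=0$. The nonempty set $U\subseteq\{0,1\}^n$ collects the *linking constraints*, and $Q=\mathrm{conv}\,U$. Nothing is assumed about $h$ and $\mathcal O$.

The Perspective Relaxation (PR) [4,8] replaces $f_i(p_i)$ by $u_if_i(p_i/u_i)$ and $U$ by $Q$. It gives the convex envelope of the separable cost for every $U$ [17, Theorem 3], but it calls for conic constraints or dynamically generated cuts. Building on [9], Frangioni, Furini and Gentile [6, Theorem 1] proved that for $U=\{0,1\}^n$ the perspective can be avoided. After a suitable translation of each $p_i$, the ordinary continuous relaxation has the same value as the PR for every fixed $p$. Hence one formulation, AP²R, attains the PR bound for all $h$ and $\mathcal O$. This fails under linking constraints, already for a cardinality constraint.

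Two remedies are known. One is to solve the PR first and use its dual solution [7] or, for quadratic problems, its primal solution [18] to tune the reformulation. This recovers the root bound for arbitrary linear linking constraints, but the guarantee is lost after branching or when $\mathcal O$ changes. The other is to accept an error, as in the polyhedral approximation of second-order cones [3].

The closest exact result is that of Kim, Tawarmalani and Richard [13], who convexify permutation-invariant sets by means of a sorted copy of the variables and majorization constraints. This covers identical costs under a cardinality constraint at the root node, and recovers the $k$-support norm [1]. Related norms for submodular penalties are studied in [16]. These works do not decide for which costs and linking constraints the theorem of [6] survives.

We answer this question. After normalizing the costs (§2), we introduce in §3 the *Layered Perspective Reformulation* (LPR). It is valid for every $U$, is at least as strong as AP²R, and is exact under a condition on the edges of $Q$ (Theorem 1). In §4 we show that, for strictly convex costs, the same condition is necessary for exactness of *any* formulation in a wide class, regardless of size (Theorem 2). The class contains separable convex programs and convex quadratically constrained programs whose minima are attained. In §5 we show that the condition holds at all nodes for generalized matroids with matching costs, and that for strictly convex costs with interior breakpoints there is no other case (Theorem 3).

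The construction combines the translation of [6], the sorted copy of [13], Balas' homogenized copies of a polytope [2], and the level-set decomposition behind the Lovász extension. That one greedy solution serves many objectives at once is a classical idea in matroid optimization; see [11,12].

## 2 Costs and linking constraints

We write $a(T)=\sum_{i\in T}a_i$, $a_T$ for the restriction of a vector to $T$, $\mathbf 1_T$ for an incidence vector, $\circ$ for the entrywise product, and $^*$ for the convex conjugate.

### 2.1 Normalization

Let $F_i=f_i+c_i$ on $[p^i_{min},p^i_{max}]$ and $F_i=+\infty$ elsewhere. Throughout we assume

$$\beta_i=\inf_{p>0}F_i(p)/p>-\infty.\tag{2}$$

This can fail only if $p^i_{min}=0$ and $c_i\le0$. When it fails, AP²R leaves the variable unchanged.

The function $F_i(p)-\beta_ip$ is nonnegative and, by closedness, vanishes at some point $p^i_{int}$. This is the breakpoint of [6]. We move the term $\beta_ip_i$ into $h$ and rescale $p_i$ as follows:

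- if $p^i_{int}>0$, we scale so that $p^i_{int}=1$, and set $\kappa_i=1$;
- if $p^i_{int}=0$, we scale so that $p^i_{max}=1$, and set $\kappa_i=0$.

Let $G_i$ be the resulting cost, and put

$$\varphi_i(q)=G_i(\kappa_i+q),\qquad \Lambda_i^+=p^i_{max}-\kappa_i,\qquad \Lambda_i^-=\kappa_i-p^i_{min}\in[0,\kappa_i].$$

Then $\varphi_i\ge0=\varphi_i(0)$. The costs of the PR and of AP²R become

$$P(p,u)=\sum_{i\in N}u_iG_i(p_i/u_i),\qquad A(p,u)=\sum_{i\in N}\varphi_i(p_i-\kappa_iu_i).$$

Both are taken to be $+\infty$ if the bounds in (1) are violated, and $0\,G_i(0/0)=0$. They coincide for $u\in U$.

For a nonempty face $Q'$ of $Q$, such as the face that corresponds to a branch-and-bound node, the *projected perspective function* is

$$Z_{Q'}(p)=\min_{u\in Q'}P(p,u).$$

It is closed and convex. A relaxation gives the PR bound on $Q'$ for all $h$ and $\mathcal O$ exactly when its value for each fixed $p$ is $Z_{Q'}(p)$. With $g_i=G_i^*$ we have

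$$g_i(s)=\kappa_is+\varphi_i^*(s),\qquad Z_{Q'}^*(s)=\max_{u\in Q'}\sum_{i\in N}u_i\,g_i(s_i).\tag{3}$$

### 2.2 Halves and classes

For a sign $\varepsilon$, the *half* $(i,\varepsilon)$ is the restriction of $\varphi_i$ to $\{q:\varepsilon q\ge0\}$. We call it *upper* if $\varepsilon=+$, *lower* if $\varepsilon=-$, and *trivial* if $\Lambda_i^\varepsilon=0$. Note that $\varphi_i^*(0)=0$. For $\varepsilon s>0$, the value $\varphi_i^*(s)$ depends only on the half $(i,\varepsilon)$, and is zero if that half is trivial.

Two nontrivial halves $(i,\varepsilon)$ and $(j,\varepsilon)$ are *alike* if they are the same function and $\kappa_i=\kappa_j$. A *grouping* is a partition of the nontrivial halves into *classes* of mutually alike halves. In the *coarsest* grouping, alike halves are always in the same class.

Let $W=\{w\in\mathbb R^n: w_i>0\text{ whenever }\kappa_i=0\}$. The *direction* $d\in\{0,\pm1\}^n$ of an edge is the difference of its endpoints. The following property of a face $Q'$, relative to a grouping, will turn out to govern exactness.

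**Property 1** *Let $w\in W$ have no zero entry, and let $d$ be the direction of an edge of $Q'$ all of whose points maximize $w$ over $Q'$. Then one of the following holds:*

- *the halves $(i,\operatorname{sign}w_i)$, $i\in\operatorname{supp}d$, are all trivial;*
- *$d=e_i-e_j$, and the halves $(i,\operatorname{sign}w_i)$ and $(j,\operatorname{sign}w_j)$ are in the same class.*

Such an edge has $w\cdot d=0$, hence $|\operatorname{supp}d|\ge2$. In particular, the property is vacuous for $[0,1]^n$, which is the case treated in [6].

## 3 Project, Layer and Lift

Fix a grouping. Each class defines a *block*, except that an upper and a lower class with the same index set are merged into a single block. We identify a block with its index set $C$, and write $k=|C|$.

The members of a block share the data $\kappa,\Lambda^+,\Lambda^-$ and a function $\varphi_C$. For a merged block, $\varphi_C$ is the whole function $\varphi_i$. Otherwise it is the common half, extended by $+\infty$, and the length $\Lambda$ on the other side is set to $0$. Every index lies in one or two blocks.

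The idea is to cut the deviations $p_i-\kappa_iu_i$ into horizontal layers, and to record only the total thickness $\delta_m$ of the layers that contain exactly $m$ variables. For each block, each sign $\varepsilon$ with $\Lambda^\varepsilon>0$, and each $m=0,\dots,k$, we introduce $\delta^\varepsilon_m\ge0$, $v^{\varepsilon,m}\in\mathbb R^n$ and $t^{\varepsilon,m}\in\mathbb R^C$, subject to

$$v^{\varepsilon,m}\in\delta_m^\varepsilon Q,\qquad 0\le t^{\varepsilon,m}\le v_C^{\varepsilon,m},\qquad t^{\varepsilon,m}(C)=m\,\delta_m^\varepsilon,\tag{4}$$

$$\sum_m\delta_m^\varepsilon=\Lambda^\varepsilon,\qquad \sum_m v^{\varepsilon,m}=\Lambda^\varepsilon u,\tag{5}$$

$$q^C=\sum_m\big(t^{+,m}-t^{-,m}\big),\qquad y_j^C=\sum_{m\ge j}\delta_m^+-\sum_{m\ge k+1-j}\delta_m^-\quad(j=1,\dots,k).\tag{6}$$

Variables for a sign with $\Lambda^\varepsilon=0$ are read as zero. The blocks are tied together by

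$$p_i=\kappa_iu_i+\sum_{C\ni i}q_i^C\qquad(i\in N).\tag{7}$$

LPR is obtained from (1) by replacing the separable cost and the bounds with

$$H(p,u)=\min\Big\{\sum_C\sum_{j=1}^{|C|}\varphi_C(y_j^C)\ :\ (4)\text{–}(7)\Big\}.$$

All the constraints are linear. Let $\mu\ge n$ be the number of variables and constraints in a linear, possibly extended, description of $Q$. There are at most $4n$ triples $(\delta,v,t)$, so LPR has $O(n\mu)$ variables and constraints. It has no new integer variables and at most $2n$ nonlinear terms.

**Proposition 1** *For every $U$ and every grouping, $A(p,u)\le H(p,u)\le P(p,u)$ for all $p$ and all $u\in Q$. In particular, LPR is a reformulation of (1).*

*Proof* Take a solution of (4)–(7). Since $0\le\sum_mt^{\varepsilon,m}\le\Lambda^\varepsilon u_C$, the bounds in (1) hold.

Fix a block, and let $z\in\mathbb R^C$ have sorted entries $z_{[1]}\ge\dots\ge z_{[k]}$. By (4), the entries of $t^{\varepsilon,m}$ lie in $[0,\delta^\varepsilon_m]$ and sum to $m\delta^\varepsilon_m$. Therefore

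$$z\cdot t^{+,m}\le\delta_m^+\sum_{j\le m}z_{[j]},\qquad z\cdot t^{-,m}\ge\delta_m^-\sum_{j>k-m}z_{[j]}.$$

Summing over $m$ and using Fenchel's inequality,

$$z\cdot q^C\le\sum_jz_{[j]}\,y_j^C\le\sum_{i\in C}\varphi_C^*(z_i)+\sum_j\varphi_C(y_j^C).$$

Taking the supremum over $z$ gives $\sum_{i\in C}\varphi_C(q_i^C)\le\sum_j\varphi_C(y_j^C)$. If $i$ lies in two blocks $C$ and $C'$, then $q_i^C$ and $q_i^{C'}$ have weakly opposite signs, so $\varphi_i(q_i^C+q_i^{C'})\le\varphi_i(q_i^C)+\varphi_i(q_i^{C'})$. This proves $A\le H$.

Now let $u\in U$, let $p$ satisfy the bounds, and put $q=p-\kappa\circ u$. For a block $C$, a sign $\varepsilon$ and $\tau\in[0,\Lambda^\varepsilon)$, let $T_\tau=\{i\in C:\varepsilon q_i>\tau\}$. Let $L_m$ be the set of those $\tau$ with $|T_\tau|=m$, and define

$$\delta^\varepsilon_m=\int_{L_m}d\tau,\qquad v^{\varepsilon,m}=\delta^\varepsilon_mu,\qquad t^{\varepsilon,m}=\int_{L_m}\mathbf 1_{T_\tau}\,d\tau .$$

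Then (4)–(7) hold. The vector $q^C$ is $q_C$, its positive part, or minus its negative part, according to the type of the block. The vector $y^C$ is the decreasing rearrangement of $q^C$. Hence $H(p,u)\le\sum_i\varphi_i(q_i)=P(p,u)$.

Finally, let $u=\sum_S\lambda_S\mathbf 1_S$ be a convex combination of points of $U$, with $P(p,u)<\infty$. Put $a_i=p_i/u_i$ if $u_i>0$, and $a_i=0$ otherwise. Then $p=\sum_S\lambda_S\,a\circ\mathbf 1_S$, and convexity of $H$ gives

$$H(p,u)\le\sum_S\lambda_S\sum_{i\in S}G_i(a_i)=P(p,u).\qquad\square$$

In the relaxation, different layers may use different points of $Q$. The next lemma shows that nothing is gained by this when one vertex is best for all of them. We call $\psi:\mathbb R\to\mathbb R$ *admissible* if it is nondecreasing and $\psi(0)=0$.

**Lemma 1** *Let $C$ be a block and $z\in\mathbb R^C$. Suppose that $\mathbf 1_S\in U$ maximizes $\sum_{i\in C}\psi(z_i)u_i$ over $Q$ for every admissible $\psi$. Then every solution of (4)–(6) with $u\in Q$ satisfies*

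$$z\cdot(\kappa u_C+q^C)-\sum_j\varphi_C(y_j^C)\le\sum_{i\in S\cap C}\big(\kappa z_i+\varphi_C^*(z_i)\big).$$

*Proof* Set to zero the entries of $z$ outside $S$, sort the result as $\zeta_1\ge\dots\ge\zeta_k$, and let $\rho_m=\zeta_1+\dots+\zeta_m$. We first claim that

$$v\in\delta Q,\quad 0\le t\le v_C,\quad t(C)\le m\delta,\quad v(C)-t(C)\le(k-m)\delta\quad\Longrightarrow\quad z\cdot t\le\delta\rho_m.\tag{8}$$

Choose $\theta$ with $\zeta_m\ge\theta\ge\zeta_{m+1}$, where $\zeta_0=+\infty$ and $\zeta_{k+1}=-\infty$. The function $\psi(a)=(a-\theta)_+-(-\theta)_+$ is admissible, and $\sum_j\psi(\zeta_j)=\rho_m-m\theta-k(-\theta)_+$. Thus

$$\begin{aligned}z\cdot t&\le\theta\,t(C)+\sum_{i\in C}v_i(z_i-\theta)_+=\theta\,t(C)+(-\theta)_+v(C)+\sum_{i\in C}v_i\psi(z_i)\\&\le\delta\rho_m+\theta\big(t(C)-m\delta\big)+(-\theta)_+\big(v(C)-k\delta\big).\end{aligned}$$

If $\theta\ge0$, the last two terms have a nonpositive sum because $t(C)\le m\delta$. If $\theta<0$, their sum is $(-\theta)\big(v(C)-t(C)-(k-m)\delta\big)\le0$. This proves (8).

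By (5) and (6),

$$\kappa u_C+q^C=(\kappa-\Lambda^-)u_C+\sum_m\big(v_C^{-,m}-t^{-,m}\big)+\sum_mt^{+,m}.$$

We have $\kappa\ge\Lambda^-$, and $z\cdot u_C\le\rho_k$ by taking $\psi$ to be the identity. Since $v^{\varepsilon,m}(C)\le k\delta^\varepsilon_m$, we may apply (8) to $t^{+,m}$ with index $m$, and to $v_C^{-,m}-t^{-,m}$ with index $k-m$. This gives

$$z\cdot(\kappa u_C+q^C)\le(\kappa-\Lambda^-)\rho_k+\sum_m\delta_m^-\rho_{k-m}+\sum_m\delta_m^+\rho_m=\kappa\rho_k+\sum_j\zeta_jy_j^C.$$

We conclude by using $\zeta_jy_j^C-\varphi_C(y^C_j)\le\varphi_C^*(\zeta_j)$ and $\varphi_C^*(0)=0$. $\square$

Call $s\in W$ *generic* if $s\cdot d\ne0$ for all nonzero $d\in\{0,\pm1\}^n$. For such an $s$, the *active half* of $i$ is $(i,\operatorname{sign}s_i)$. Let $R$ be the set of indices whose active half is trivial. For a block $C$ and $i\in C$, put $z_i^C=s_i$ if the active half of $i$ belongs to that block, and $z_i^C=0$ otherwise.

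**Lemma 2** *If $Q$ has Property 1 and $s$ is generic, then a single vertex $\mathbf 1_S$ maximizes over $Q$ both $\sum_{i\in R}s_iu_i$ and all the functions $\sum_{i\in C}\psi(z_i^C)u_i$, with $C$ a block and $\psi$ admissible.*

*Proof* Let $\Omega\subseteq W$ be the convex set of the vectors $w$ such that:

- $w$ has the same signs as $s$;
- $w_R=\lambda s_R$ for some $\lambda>0$;
- $w_i>w_j$ whenever $s_i>s_j$ and the active halves of $i$ and $j$ are in the same class.

Suppose that some $w\in\Omega$ has several maximizers over $Q$. Then it is maximal on an edge, whose direction satisfies $w\cdot d=0$. In the first case of Property 1, $w\cdot d=\lambda s\cdot d\ne0$. In the second, $s_i\ne s_j$ gives $w\cdot d=w_i-w_j\ne0$. Both are contradictions.

So the maximizer is unique, and hence locally constant, on the connected set $\Omega$. It is therefore one fixed vertex $\mathbf 1_S$. Let $w$ be the coefficient vector of any function in the statement, padded with zeros. Then $w+\eta s\in\Omega$ for all $\eta>0$, and we let $\eta\to0$. $\square$

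**Theorem 1** *Assume (2). If a nonempty face $Q'$ of $Q$ has Property 1, then*

$$\min_{u\in Q'}H(p,u)=Z_{Q'}(p)\qquad\text{for every }p\in\mathbb R^n.$$

*Thus LPR gives the PR bound on $Q'$ for every $h$ and $\mathcal O$.*

*Proof* By (4) and (5), $u$ is a convex combination of the points $v^{\varepsilon,m}/\delta_m^\varepsilon\in Q$ with $\delta^\varepsilon_m>0$. If $u\in Q'$, all these points lie in $Q'$. So LPR restricted to $Q'$ is the LPR built from $U\cap Q'$, and we may assume $Q'=Q$. Write $Z=Z_Q$ and $\bar Z(p)=\min_{u\in Q}H(p,u)$. Proposition 1 gives $\bar Z\le Z$.

Let $s$ be generic, and take a solution of (4)–(7) with $u\in Q$. We make three observations:

- each $i\notin R$ has $z_i^C=s_i$ for exactly one block;
- if $i\in C$ and $z_i^C=0$, then $s_iq_i^C\le0$;
- $\kappa_i=1$ for $i\in R$, since $\kappa_i=0$ implies $s_i>0$ and $\Lambda_i^+=1$.

Together with (7), they give

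$$s\cdot p\le\sum_{i\in R}s_iu_i+\sum_Cz^C\cdot(\kappa u_C+q^C).$$

Let $S$ be given by Lemma 2. Applying Lemma 1 to each block and then (3),

$$s\cdot p-\sum_{C,j}\varphi_C(y_j^C)\le s(S\cap R)+\sum_C\sum_{i\in S\cap C}\big(\kappa z_i^C+\varphi_C^*(z_i^C)\big)=\sum_{i\in S}g_i(s_i)\le Z^*(s).$$

Hence $\bar Z^*(s)\le Z^*(s)$. Both conjugates are finite, and so continuous. The inequality therefore holds on the closure of $W$.

For an arbitrary $s$, obtain $s'$ by raising to $0$ each negative entry $s_i$ with $\kappa_i=0$. For such an index $g_i$ vanishes on $(-\infty,0]$. Moreover, $\bar Z^*$ is nondecreasing because $p\ge0$. Thus $\bar Z^*(s)\le\bar Z^*(s')\le Z^*(s')=Z^*(s)$. It follows that $\bar Z\ge\bar Z^{**}\ge Z^{**}=Z$. $\square$

### 3.1 Comparison with AP²R

If all classes are singletons, then $y^{\{i\}}_1=p_i-\kappa_iu_i$, and LPR projects onto AP²R. For $U=\{0,1\}^n$, Theorem 1 then reduces to [6, Theorem 1]. In general:

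- LPR has $n$ nonlinear terms when each index lies in a single block. It may have far fewer. If at most $\nu$ members of $C$ can be on together, (4) forces $\delta_m^\varepsilon=0$ for $m>\nu$. At most $2\nu$ of the $y_j^C$ can then be nonzero, and at most $\nu$ in an unmerged block.
- Further constraints involving $u$ may be added to the model. By Proposition 1, LPR remains valid and at least as strong as AP²R, but Theorem 1 does not cover those constraints.
- LPR is larger than AP²R, and some dependence on $\mu$ is unavoidable. Suppose that all $\kappa_i=1$ and the costs are strictly convex, so that the set of minimizers of $Z_Q$ is $Q$. Consider any representation of $Z_Q$ with linear constraints and an objective made of linear and strictly convex univariate terms. Its optimal set is obtained by adding equations, so it provides an extended formulation of $Q$ with no more inequalities.

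## 4 The converse

We now show that the failure of Property 1 cannot be repaired by a cleverer or larger formulation. Call a function $Z$ *elementary* if

$$Z(p)=\min_\xi\{h_0(p,\xi)\ :\ h_1(p,\xi)\le0,\dots,h_M(p,\xi)\le0\},$$

where the minimum is attained whenever it is finite, and each $h_j$ is a finite sum of terms of two kinds:

- a closed proper convex function of one affine form;
- a real-analytic convex function defined on the whole space.

The functions need not be related to the $f_i$, and there is no limit on $M$ or on the dimension of $\xi$. Convex polynomials and log-sum-exp terms are allowed. Every function $\min_{u\in Q'}H(\cdot,u)$ is elementary.

Facial structure is a standard source of obstructions to lifts [5]. Here we count directions of faces. For a convex set $X$ and $a\in X$, let

$$D_X(a)=\{d:\ a\pm\tau d\in X\text{ for some }\tau>0\}.$$

**Lemma 3** *If $Z$ is elementary, then $D_{\operatorname{epi}Z}$ takes countably many values.*

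*Proof* The property of taking countably many values holds for the following sets.

- The epigraph of a univariate convex function. Here $D$ is $\{0\}$, the plane, the vertical line, or the direction of one of countably many affine pieces.
- The epigraph of an analytic convex function, and in particular a half-space. Such a function, if affine on a segment, is affine on the whole line through it. So $D$ is the lineality space at boundary points, and the whole space elsewhere.

The property passes to finite intersections, since $D_{X\cap Y}=D_X\cap D_Y$. It passes to affine preimages, since $D$ is pulled back by the linear part of the map.

It also passes to a linear image $\pi X$. Given $b\in\pi X$, take $a$ in the relative interior of the fibre $X\cap\pi^{-1}(b)$. We claim that $D_{\pi X}(b)=\pi D_X(a)$. The inclusion $\supseteq$ is clear. Conversely, let $b\pm\tau d=\pi a^\pm$ with $a^\pm\in X$. The midpoint $\bar a$ of $a^+$ and $a^-$ lies in the fibre. Hence $a=\lambda\bar a+(1-\lambda)a'$ for some $a'$ in the fibre and some $\lambda\in(0,1]$. Then $a\pm\lambda(a^+-a^-)/2\in X$, so $d\in\pi D_X(a)$.

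After introducing one epigraph variable per term, $\operatorname{epi}Z$ is obtained from the sets listed above by these three operations. $\square$

**Theorem 2** *Assume (2), let every $f_i$ be strictly convex on its interval, and use the coarsest grouping. For every nonempty face $Q'$ of $Q$ the following are equivalent:*

1. *$Z_{Q'}$ is elementary;*
2. *$Q'$ has Property 1;*
3. *$\min_{u\in Q'}H(\cdot,u)=Z_{Q'}$.*

*Proof* Theorem 1 gives 2 ⇒ 3, and 3 ⇒ 1 is immediate. To prove 1 ⇒ 2 we may assume $Q'=Q$. Write $Z=Z_Q$.

By strict convexity, $g_i$ is continuously differentiable. It is nondecreasing, with $g_i(0)=0$ and $g_i'(0)=\kappa_i$. By the definition of $\beta_i$, it is positive on $(0,\infty)$. Let $\omega_i=\inf g_i\in[-\infty,0]$, so that $\omega_i=0$ exactly when $\kappa_i=0$.

On $(\omega_i,\infty)$, the function $g_i$ has an inverse $\sigma_i$. We put

$$r_i(w)=g_i'(\sigma_i(w))=1/\sigma_i'(w),\qquad I_i^\varepsilon=\{w>\omega_i:\varepsilon w>0\}.$$

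The function $r_i$ is continuous, positive and nondecreasing. We use two further facts.

(R1) *If $\omega_i$ is finite, then $r_i(w)\to0$ as $w\downarrow\omega_i$.* Indeed, $\sigma_i(w)$ tends either to a minimizer of $g_i$ or to $-\infty$, and $g_i$ is convex and bounded below.

(R2) *If $(i,\varepsilon)$ is nontrivial, then $r_i$ is not constant on $I_i^\varepsilon$.* For $\kappa_i=0$ this follows from (R1). For $\kappa_i=1$, constancy would give $r_i=r_i(0)=1$ on $I_i^\varepsilon$, which is then unbounded by (R1). Hence $\varphi_i^*(s)=0$ for $\varepsilon s>0$, and the half would be trivial.

Let $B=\prod_i(\omega_i,\infty)\subseteq W$. Every $w\in W$ has a positive multiple in $B$. For an edge $E$ with direction $d$, let $K_E$ be the cone of the vectors that are maximal over $Q$ on all of $E$. This polyhedral cone spans $d^\perp$, and on its relative interior the optimal face is exactly $E$. The convex set $O_E=B\cap\operatorname{ri}K_E$ is relatively open in $d^\perp$ and dense in $B\cap K_E$.

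*Step 1. For $i,j\in\operatorname{supp}d$, the ratio $r_i(w_i)/r_j(w_j)$ is constant on $B\cap K_E$.*

Take $w\in O_E$, and put $s_\ell=\sigma_\ell(w_\ell)$ for all $\ell$. By (3), $\partial Z^*(s)=\{r(w)\circ u:u\in E\}$, where $r(w)=(r_\ell(w_\ell))_{\ell\in N}$. This segment is the set of maximizers of $s\cdot p-Z(p)$. So $\operatorname{epi}Z$ has a one-dimensional face whose direction projects onto the line spanned by $r(w)\circ d$.

By Lemma 3, the ratio takes countably many values on $O_E$. Since it is continuous and $O_E$ is connected, it is constant there, and by density on $B\cap K_E$.

*Step 2. If $|\operatorname{supp}d|\ge2$ and $r_i(w_i)$ is not constant on $B\cap K_E$ for some $i\in\operatorname{supp}d$, then $d=\pm(e_i-e_j)$ for some $j$.*

The projection of $O_E$ on coordinate $i$ is an interval on which $r_i$ is not constant. So there is $w\in O_E$ such that $r_i$ is not constant on any neighbourhood of $w_i$. Pick $j\in\operatorname{supp}d\setminus\{i\}$. Move to $w+\tau(e_i-d_id_je_j)\in O_E$, with $\tau$ small and $r_i(w_i+\tau)\ne r_i(w_i)$.

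If $\operatorname{supp}d$ contains a third index $\ell$, this changes $r_i/r_\ell$. If $d_i=d_j$, then $r_j$ moves weakly in the direction opposite to $r_i$, and $r_i/r_j$ changes. Both cases contradict Step 1.

*Step 3. If $w^0\in W\cap K_E$ and $\varepsilon w_i^0>0$, then $w_i$ takes every value of $I_i^\varepsilon$ as $w$ ranges over $B\cap K_E$.*

Scale $w^0$ into $B$, and consider the nonempty polyhedron

$$\Pi=\{w\in K_E:\ w_\ell\ge\omega_\ell\text{ if }\kappa_\ell=1,\ \ w_\ell\ge w_\ell^0\text{ if }\kappa_\ell=0\}.$$

For $w\in\Pi$ and $0<\lambda<1$ we have $\lambda w\in B\cap K_E$. The claim follows if $\varepsilon w_i$ is unbounded above on $\Pi$. Otherwise let $w\in\Pi$ maximize it, and let $J=\{\ell:w_\ell=\omega_\ell\}$. Note that $w_\ell<0$ for $\ell\in J$. If $i\in J$, the claim follows again. So suppose that $i\notin J$.

Let $\Phi\supseteq E$ be the optimal face for $w$. Consider an edge $E'$ of $\Phi$ whose direction $d'$ has some $\ell\in J$ in its support. Since $w\cdot d'=0$, that support has at least two elements. The points $\lambda w$, $0<\lambda<1$, lie in $B\cap K_{E'}$, and by (R1) $r_\ell(\lambda w_\ell)\to0$ as $\lambda\uparrow1$. Step 2 then gives $d'=\pm(e_\ell-e_j)$ for some $j$. Step 1 gives $r_j(\lambda w_j)\to0$, which forces $j\in J$.

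Thus the support of each edge direction of $\Phi$ is either contained in $J$ or disjoint from it. Let $w'$ be $w$ with the entries in $J$ set to zero. Then $w'$ is orthogonal to all edges of $\Phi$, and hence constant on $\Phi$. For small $\tau>0$, the vector $w+\tau w'$ still has optimal face $\Phi$, and it lies in $\Pi$. It has a larger value of $\varepsilon w_i$, a contradiction.

*Step 4. Property 1 holds.*

Let $w\in W\cap K_E$ have no zero entry. Suppose that $(i,\varepsilon)$ is nontrivial, where $i\in\operatorname{supp}d$ and $\varepsilon=\operatorname{sign}w_i$. Step 3, (R2) and Step 2 give $d=\pm(e_i-e_j)$. So coordinates $i$ and $j$ are equal throughout $K_E$.

Step 3, applied to both $i$ and $j$, gives $I_i^\varepsilon=I_j^\varepsilon=:I$. By Step 1, $r_i=\gamma r_j$ on $I$ for a constant $\gamma>0$. Both $\sigma_i$ and $\sigma_j$ tend to $0$ as their argument tends to $0$ in $I$. Integration therefore gives $\sigma_j=\gamma\sigma_i$ on $I$. Hence

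$$g_i(s)=g_j(\gamma s)\qquad\text{whenever }\varepsilon s\ge0;$$

for $s\neq0$ outside $\sigma_i(I)$, both sides equal $\omega_i=\omega_j$.

Differentiating at $0$ gives $\kappa_i=\gamma\kappa_j$, so $\kappa_i=\kappa_j$. If both are $1$, then $\gamma=1$. If both are $0$, then $\varepsilon=+$, and both $g_i(s)/s$ and $g_j(s)/s$ tend to $p_{max}=1$ as $s\to\infty$. So again $\gamma=1$.

Thus $\varphi_i^*(s)=\varphi_j^*(s)$ for $\varepsilon s\ge0$. For $\varepsilon q\ge0$ we have $\varphi_i(q)=\sup_{\varepsilon s\ge0}\,(sq-\varphi_i^*(s))$, and likewise for $j$. The two halves are therefore alike. $\square$

### 4.1 Vector variables

As in [6], each binary variable controls one scalar. This restriction is necessary even without linking constraints.

**Proposition 2** *Let $F$ be a closed, strictly convex function on $\mathbb R^m$ with $F(0)\in(0,+\infty]$. Suppose that its domain is bounded and is not contained in a line through the origin. Then $Z(p)=\min_{0\le u\le1}uF(p/u)$ is not elementary.*

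*Proof* Uncountably many rays from the origin meet $\operatorname{dom}F\setminus\{0\}$. On each of them, $F(p)/\|p\|$ attains its minimum at some $a\ne0$. The segment from $(0,0)$ to $(a,F(a))$ lies in $\operatorname{epi}Z$.

Suppose that its midpoint is the average of $(u'a',\theta')$ and $(u''a'',\theta'')$, where $\theta'\ge u'F(a')$ and $\theta''\ge u''F(a'')$. Put $\bar u=(u'+u'')/2>0$. Then

$$\frac{F(a)}2\ge\frac{u'F(a')+u''F(a'')}2\ge\bar u\,F\Big(\frac a{2\bar u}\Big)\ge\frac{F(a)}2.$$

Equality holds throughout, and strict convexity places both $u'a'$ and $u''a''$ on the ray. So at this midpoint $D_{\operatorname{epi}Z}$ projects exactly onto the line spanned by $a$. There are uncountably many such lines, and Lemma 3 applies. $\square$

## 5 Generalized matroids

The set $U$ is a *generalized matroid* if every edge of $Q$ is parallel to some $e_i$ or $e_i-e_j$. These sets are the 0/1 case of generalized polymatroids [10,12]. Examples are the independent sets, the bases and the spanning sets of a matroid. So are the sets defined by integer lower and upper bounds on $u(T)$, with $T$ in a laminar family.

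An *on-circuit* is a minimal set of variables that cannot all equal $1$ in $U$. An *off-circuit* is a minimal set that cannot all equal $0$. A grouping *respects* $U$ if:

- in each on-circuit, the upper halves are all trivial or all in one class;
- in each off-circuit, the lower halves are all trivial or all in one class.

**Theorem 3** *Assume (2).*

*(a) If $U$ is a generalized matroid and the grouping respects $U$, then LPR gives the PR bound, for all $h$ and $\mathcal O$, at every node obtained by fixing binary variables.*

*(b) Let every $f_i$ be strictly convex, with $p^i_{min}<p^i_{int}<p^i_{max}$. Then $Z_Q$ is elementary if and only if $U$ is a generalized matroid and the coarsest grouping respects $U$.*

*Proof* (a) We verify Property 1 for the face $Q'$ of a node with $Q'\ne\emptyset$. Let $w$ have no zero entry and be maximal on an edge of $Q'$. This is also an edge of $Q$, and it is orthogonal to $w$. So its endpoints are $\mathbf 1_S$ and $\mathbf 1_{S'}$, where $i\in S$, $j\notin S$, $S'=S\setminus\{i\}\cup\{j\}$ and $w_i=w_j$.

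Replace the weights of the variables fixed to $1$ by a large positive number, and those of the variables fixed to $0$ by its negative. The edge is now optimal over all of $Q$, and $w_i,w_j$ are unchanged.

Suppose that $w_i>0$, and let $T=\{\ell:w_\ell\ge w_i\}$. Each edge direction $d$ leaving $\mathbf 1_S$ has $w\cdot d\le0$ and is of the form $\pm e_\ell$ or $e_\ell-e_{\ell'}$. This implies $d(T)\le0$. Hence $\mathbf 1_S$ maximizes $u(T)$ over $Q$.

It follows that $(S\cap T)\cup\{j\}$ contains an on-circuit. The circuit contains $j$, because $S\cap T$ can be on. It contains $i$, because $S'\cap T$ can be on. So $(i,+)$ and $(j,+)$ are both trivial or in the same class. If $w_i<0$, we apply the same argument to $\mathbf 1-u$ and $-w$. Theorem 1 now gives (a).

(b) Sufficiency follows from (a). For necessity, Theorem 2 gives Property 1. Here $W=\mathbb R^n$ and no half is trivial.

Let $E$ be an edge with $|\operatorname{supp}d|\ge2$. Then $d^\perp$ is not a coordinate hyperplane, so the vectors without zero entries are dense in $K_E$. Property 1 gives $d=e_i-e_j$. Hence $U$ is a generalized matroid.

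Let $T$ be an on-circuit with $|T|\ge2$, and let $\Phi$ be the face maximizing $u(T)$. Each vertex of $\Phi$ omits exactly one element of $T$, and each element of $T$ is omitted by some vertex. Consider an edge $E$ of $\Phi$ along which the omitted element changes from $i$ to $j$. Its direction is $\pm(e_i-e_j)$, and $\mathbf 1_T\in K_E$. Applying Property 1 to a nearby vector of $K_E$ without zero entries shows that $(i,+)$ and $(j,+)$ are alike.

Since the graph of $\Phi$ is connected, all the upper halves in $T$ are alike. Off-circuits are treated symmetrically. $\square$

**Example 1** Consider the constraint $u(N)\le\nu$, with $\nu$ an integer and $1\le\nu<n$. Let $f_i(p)=a_ip^2+b_ip$, with $a_i,c_i>0$ and $p^i_{min}<\sqrt{c_i/a_i}<p^i_{max}$. Then $\varphi_i(q)=c_iq^2$ on its domain, and $\Lambda_i^+=p^i_{max}\sqrt{a_i/c_i}-1$.

The on-circuits are the sets of size $\nu+1$, and there are no off-circuits. So $Z_Q$ is elementary if and only if $c_i$ and $a_i(p^i_{max})^2$ do not depend on $i$. The data $b_i$ and $p^i_{min}$ play no role.

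**Example 2** Take $n$ copies of the running example of [6], namely $f(p)=2p^2$, $c=8$ and the interval $[1,10]$. Add $u(N)\le\nu<n$ and a demand $p(N)=\Delta\in[2\nu,10\nu]$. In the original units the bounds are

$$\text{AP}^2\text{R}:\ \ 8\Delta+\frac{2(\Delta-2\nu)^2}{n},\qquad\qquad\text{PR and LPR}:\ \ 8\Delta+\frac{2(\Delta-2\nu)^2}{\nu}.$$

Tuning the translation, as in [7,18], does not give one formulation that is exact for all $\Delta$. With arbitrary breakpoints $\alpha_i$, the translated cost of variable $i$ is smaller than its perspective cost by $2(p_i-\alpha_iu_i)^2(1/u_i-1)$. At the PR optimum $p_i=\Delta/n$, $u_i=\nu/n$, the total loss is

$$\frac{2(n-\nu)}{\nu n^2}\sum_{i\in N}(\Delta-\alpha_i\nu)^2 .$$

This vanishes for at most one value of $\Delta$. LPR is exact for every $\Delta$ and at every node.

**Example 3** In radial network design, one selects a spanning tree of a connected graph with node set $V$ and routes a flow $x$ on it. Edge $i$ has loss $a_ix_i^2$, with arbitrary $a_i>0$. Put $|x_i|\le p_i$ in $\mathcal O$, and use the bounds $p^i_{max}=M/\sqrt{a_i}$, with $M$ large enough to be valid.

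All lower halves are trivial, and all upper halves equal $M^2q^2$ on $[0,1]$. The spanning tree polytope has a polynomial-size extended formulation [15]. So LPR is a polynomial-size, linearly constrained mixed-integer quadratic program with $|V|-1$ squares in its objective. It has the PR bound at every node, for all demands.

**Example 4** The constraints $u_1+u_2\le1$ and $u_2+u_3\le1$ produce the edge direction $e_1-e_2+e_3$. For strictly convex costs with interior breakpoints, $Z_Q$ is therefore not elementary, even when the three costs are identical.

## 6 Conclusions

The exactness theorem of [6] extends beyond independent binary variables. For strictly convex costs satisfying (2), Property 1 describes precisely when an elementary formulation can reproduce the projected perspective function. Whenever one can, LPR does so, using only linear constraints and at most $2n$ shifted copies of the original costs.

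Some limits should be kept in mind. The converse concerns formulations that are exact for all $\mathcal O$. When Property 1 fails, the instance-dependent methods of [7,18] may give a better root bound than LPR. Intervals with $0$ in their interior, treated in the appendix of [6], are covered here only for symmetric costs and bounds, as in Example 3. We have not tested LPR computationally. It also remains open whether the factor $n$ in its size $O(n\mu)$ can be reduced while keeping exactness at all nodes; sorting networks [13,14] are a natural tool to try.

## References

1. A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. *Advances in Neural Information Processing Systems* 25, 2012.
2. E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.
3. A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.
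4. S. Ceria and J. Soares. Convex programming for disjunctive convex optimization. *Mathematical Programming*, 86:595–614, 1999.
5. H. Fawzi, J. Gouveia, P.A. Parrilo, J. Saunderson, and R.R. Thomas. Lifting for simplicity: concise descriptions of convex sets. *SIAM Review*, 64:866–918, 2022.
6. A. Frangioni, F. Furini, and C. Gentile. Approximated perspective relaxations: a project and lift approach. *Computational Optimization and Applications*, 63:705–735, 2016.
7. A. Frangioni, F. Furini, and C. Gentile. Improving the Approximated Projected Perspective Reformulation by dual information. *Operations Research Letters*, 45:519–524, 2017.
8. A. Frangioni and C. Gentile. Perspective cuts for a class of convex 0–1 mixed integer programs. *Mathematical Programming*, 106:225–236, 2006.
9. A. Frangioni, C. Gentile, E. Grande, and A. Pacifici. Projected perspective reformulations with applications in design problems. *Operations Research*, 59:1225–1232, 2011.
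10. A. Frank and É. Tardos. Generalized polymatroids and submodular flows. *Mathematical Programming*, 42:489–563, 1988.
11. S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5:186–196, 1980.
12. S. Fujishige. *Submodular Functions and Optimization*, 2nd edition. Elsevier, 2005.
13. J. Kim, M. Tawarmalani, and J.-P.P. Richard. Convexification of permutation-invariant sets and an application to sparse principal component analysis. *Mathematics of Operations Research*, 47, 2022. arXiv:1910.02573.
14. M.X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153:5–11, 2015.
15. R.K. Martin. Using separation algorithms to generate mixed integer model reformulations. *Operations Research Letters*, 10:119–128, 1991.
16. G. Obozinski and F. Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.
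17. L. Wei, A. Gómez, and S. Küçükyavuz. Ideal formulations for constrained convex optimization problems with indicator variables. *Mathematical Programming*, 192:57–88, 2022.
18. B. Wu, X. Sun, D. Li, and X. Zheng. Tight MIQP reformulations for semi-continuous quadratic programming: lift-and-convexification approach. arXiv:1507.05708, 2015.
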